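# Sharp Limits on High-Dimensional Poisson Structural Equation Model Learning: Hub Nodes and Positive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far high-dimensional learning of Poisson structural equation models extends when the assumptions concern only the parameters. Park and Park proved that a sample size of order $d^2\log^9p$ suffices under eigenvalue, incoherence, bounded sample and moments ratio conditions, where $p$ is the number of nodes and $d$ is the maximum indegree. Their result allows hub nodes and positive weights, and we find the sharp price of each. First, for non-positive weights with bounded incoming $\ell_1$ norm and magnitude at least $1/d$, the minimax sample size is $e^{\Theta(\sqrt d)}\log p$. It is polynomial in $d$ once hubs are excluded. Second, for fixed $d$, positive weights have a sharp threshold at $b_c=\frac{d+1}{2d}\frac{(\log\log p)^2}{\log p}$. For weights of size $\kappa b_c$, the minimax sample size is polylogarithmic in $p$ if $\kappa<1$, and is $\exp(p^{1-1/\kappa+o(1)})$ if $\kappa>1$. Both lower bounds hold even when the ordering is known.

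## 1 Introduction

Directed acyclic graphical (DAG) models describe directional relationships among random variables. Observational data usually determine such a graph only up to Markov equivalence, but count data are an exception. Park and Raskutti [17, 18] show that overdispersion identifies the whole graph when each node is Poisson given its parents. Park and Park [16] study the log link case, the Poisson structural equation model (SEM), and give the sample bound $n=\Omega(d^2\log^9p)$ for their Moments Ratio Scoring (MRS) algorithm. Deng, Lee and Aragam [4] give finite sample guarantees for a continuous optimization approach to the same model.

The bound of [16] has two attractive features. It does not involve the degree of the moralized graph, so it covers hub nodes. It also permits positive weights, which are impossible in a Poisson Markov random field (MRF) [1, 20]. However, both [16] and [4] assume well-conditioned Hessian matrices and counts of at most logarithmic size. Park and Park conjecture that their assumptions hold under mild conditions, and they ask for the minimax rate.

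The known lower bounds suggest that little is at stake. Ghoshal and Honorio [9] prove bounds of order $d\log p$ for sparse networks with exponential family conditionals. For equal-variance Gaussian SEMs with a bounded condition number, the rate $d\log(p/d)$ is optimal [7]. The work closest to ours is that of Daskalakis, Kandiros and Yao [2], who remove the condition number assumption in the Gaussian case. Up to a factor $d$, they obtain the rate $\max\{\beta^{-4},\tau\beta^{-2}\}\log p$, where $\beta$ is the smallest edge strength and $\tau-1$ is the largest sum of squared outgoing weights. Hence a Gaussian model with bounded weights never needs more than polynomially many samples in $p$ and $1/\beta$.

The main objective of this work is to show that Poisson SEMs behave very differently, and to locate where high-dimensional learning stops. We bound the intercepts and the total incoming weight of each node. Without the second bound, hardness is immediate, since $d$ strongly inhibitory parents can silence a node (compare [12, Section 5.1]). With it, the analogous Ising problem needs only $\mathrm{poly}(1/\beta)\log p$ samples [13].

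### 1.1 Our Contributions

- **Hub nodes.** With non-positive weights of magnitude at least $1/d$, the minimax sample size is $e^{\Theta(\sqrt d)}\log p$ (Theorem 3.3). Recovery from $n<p$ samples is therefore possible up to indegree of order $\log^2p$, and no further. Every Poisson rate in the hard instance is at most one.
- **Positive weights.** For fixed $d$, we find the weight size at which the minimax sample size jumps from polylogarithmic to exponential in a power of $p$. We determine the leading constant of the threshold and the power above it (Theorem 3.5 and Corollary 3.6).
- **Matching upper bounds.** One estimator attains both rates without eigenvalue, incoherence, moment or faithfulness assumptions.

To our knowledge, these are the first superpolynomial lower bounds for Poisson SEMs with bounded intercepts and bounded incoming weight.

Section 2 introduces the model and a bounded moments relation. Section 3 presents the estimator, the main results and the two hard examples. Section 4 lists open questions, and the appendices contain all proofs.

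## 2 Poisson Structural Equation Models

### 2.1 Problem Set-up and Notations

Let $G$ be a DAG on $V=\{1,\dots,p\}$. We write $\mathrm{Pa}(j)$ for the parents of $j$, and $\mathrm{Nd}(j)$ for its non-descendants other than $j$ itself. An ordering lists every node after its parents. A Poisson SEM on $G$ generates the nodes along an ordering by

$$X_j\mid X_{\mathrm{Pa}(j)}\sim \mathrm{Poi}\big(e^{\eta_j(X)}\big),\qquad \eta_j(x)=\theta_j+\sum_{k\in\mathrm{Pa}(j)}\theta_{jk}x_k .$$

We call $\eta_j$ the predictor of $j$, and set $\theta_{jk}=0$ for $k\notin\mathrm{Pa}(j)$. For an affine function $\ell(x)=\ell_0+\sum_k\ell_kx_k$, let $\mathrm{supp}(\ell)=\{k\in V:\ell_k\ne0\}$. The goal is to recover $G$ from $n$ independent copies of $X$.

### 2.2 A Bounded Moments Relation

The moments ratio of [16] uses $\mathbb E X_j^2$, which can be infinite when weights are positive. We use the probability generating function instead, as in classical tests of the Poisson law [15]. Define

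$$h(t)=\exp(-e^t/2),\qquad F_{j,\ell}(x)=\mathbf 1\{x_j=0\}-2\cdot2^{-x_j}h(\ell(x))+h(\ell(x))^2 .$$

**Proposition 2.1.** *In any Poisson SEM, if $\mathrm{supp}(\ell)\subset\mathrm{Nd}(j)$, then*

$$\mathbb E F_{j,\ell}(X)=\mathbb E\big[(h(\eta_j(X))-h(\ell(X)))^2\big].$$

The proof is in Appendix A. The population score is non-negative and vanishes at the true predictor, so it tests the position of a node and its parent set together.

### 2.3 Comparison to Poisson MRF

A Poisson MRF with a positive interaction cannot be normalized [1, 20], whereas a Poisson SEM exists for all weights. The two facts are nevertheless connected. Consider the *window graph*, in which the parents of node $t$ are the $d$ preceding nodes, and give every edge the weight $b>0$. This SEM is the trajectory of the cyclic Gibbs sampler for the improper Poisson MRF on $d+1$ mutually adjacent nodes. A long trajectory eventually escapes to infinity. Such runaway behavior is well known in exponential link models of spike trains [8]. We show that it limits every learning method, and that the window graph is the worst DAG of indegree $d$ to leading order.

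## 3 Algorithm

Our estimator builds the ordering one node at a time, following [16, 17]. It takes a compact set $\mathcal L$ of candidate predictors and uses the scores

$$\widehat{\mathcal S}(j,\ell)=\frac1n\sum_{i=1}^nF_{j,\ell}(X^{(i)}).$$

> **Algorithm 1 (Generating Function Scoring).** Start with $S=\emptyset$, and repeat $p$ times:
>
> 1. Minimize $\widehat{\mathcal S}(j,\ell)$ over $j\notin S$ and $\ell\in\mathcal L$ with $\mathrm{supp}(\ell)\subset S$.
> 2. For the minimizing pair, set $\widehat{\mathrm{Pa}}(j)=\mathrm{supp}(\ell)$ and add $j$ to $S$.

### 3.1 Computational Complexity

Algorithm 1 examines $p^{O(d)}$ supports and solves a non-convex problem on each. Its purpose is to certify that our lower bounds are sharp. The lower bounds apply to all estimators, whatever their running time.

### 3.2 Theoretical Guarantees

#### 3.2.1 Assumptions

Fix constants $a\ge0$ and $w\ge17$ throughout. Let $1\le d<p$, $0<\beta\le1$ and $b\ge0$.

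**Assumption 3.1 (Bounded Input).** Every node satisfies $|\theta_j|\le a$, $|\mathrm{Pa}(j)|\le d$ and $\sum_k|\theta_{jk}|\le w$.

**Assumption 3.2 (Edge Weights).** Every edge satisfies $|\theta_{jk}|\ge\beta$ and $\theta_{jk}\le b$.

Thus $b$ restricts only the positive weights, and $b=0$ is the sign condition of Poisson MRFs. Let $\mathcal M(p,d,\beta,b)$ be the class of models satisfying both assumptions. In Algorithm 1, $\mathcal L$ is the set of affine functions satisfying the same constraints.

The minimax sample size $n^*(p,d,\beta,b)$ is the smallest $n$ for which some estimator recovers $G$ with probability at least $3/4$ in every model of the class.

#### 3.2.2 Main Results

**Theorem 3.3 (Hub Nodes).** *There are absolute constants $c,C_0,d_0>0$ and a constant $C=C(a,w)$ such that, for $d\ge d_0$, $p\ge d^{C_0}$ and $\beta\le1/d$,*

$$e^{c\sqrt d}\log p\;\le\;n^*(p,d,\beta,0)\;\le\;e^{C\sqrt d}\,\beta^{-4}\log(p/\beta).$$

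Appendices B and C give the proof. For $\beta=1/d$, the theorem says that $n^*=e^{\Theta(\sqrt d)}\log p$. When $p$ is polynomial in $d$, the lower bound is superpolynomial in $p$, in contrast to the Gaussian case [2].

The next result, also proved in Appendix C, shows that nodes of large total outgoing weight are responsible.

**Proposition 3.4.** *Suppose that a model in $\mathcal M(p,d,\beta,0)$ also satisfies $\sum_j|\theta_{jk}|\le w$ for every $k$. Then Algorithm 1 recovers $G$ with probability at least $3/4$ from $C(a,w)\,d\,\beta^{-4}\log(p/\beta)$ samples.*

For positive weights, define

$$I_d(b)=\frac{d+1}{2d}\cdot\frac{\log^2(1/b)}{b}.$$

**Theorem 3.5 (Positive Weights).** *For $d\ge1$ and $\epsilon\in(0,1)$, there are constants $b_0,C>0$, depending on $a,w,d,\epsilon$, such that, for $0<\beta\le b\le b_0$ and $p\ge4d$,*

$$\tfrac14\exp\big(p\,e^{-(1+\epsilon)I_d(b)}\big)\;\le\;n^*(p,d,\beta,b)\;\le\;C\beta^{-4}\log(p/\beta)\,\exp\big(p\,e^{-(1-\epsilon)I_d(b)}\big).$$

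Appendices D and E give the proof. In particular, $n^*=e^{\Theta(p)}$ for every fixed, sufficiently small $\beta=b>0$, even when $d=1$.

**Corollary 3.6.** *Fix $d\ge1$ and $\kappa>0$, and let $p\to\infty$ with*

$$\beta=b=\kappa\cdot\frac{d+1}{2d}\cdot\frac{(\log\log p)^2}{\log p}.$$

*If $\kappa<1$, then $n^*=O(\log^5p)$. If $\kappa>1$, then $n^*=\exp(p^{1-1/\kappa+o(1)})$.*

The corollary follows because $I_d(b)=(1/\kappa+o(1))\log p$ and $\epsilon$ is arbitrary.

#### 3.2.3 Two Hard Examples

The example for Theorem 3.3 has about $d$ hub nodes. Its other nodes simulate Boolean circuits with bundles of noisy gates, in the manner of von Neumann [19]. The circuit preceding each hub computes the sign of a weighted sum of the earlier hubs. It then sets the rate of the new hub so as to push the sum toward zero. The weights decay geometrically at a rate of order $d^{-1/2}$, so the final sum is of size $e^{-\Omega(\sqrt d)}$. Related feedback ideas appear in controlled random walks [10] and in beta encoders [3]. Adding such a sum to a predictor changes the graph but barely changes the distribution.

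The example for Theorem 3.5 is the window graph followed by one inhibitory edge. After the counts run away, this edge silences its child. Only the rare samples without runaway reveal where the edge comes from. The sharp constant requires showing that no other DAG runs away more easily, which we deduce from the Motzkin–Straus theorem [14].

Neither example contradicts [16], whose assumptions exclude them. They do show that Assumptions 3.1 and 3.2 cannot serve as the mild conditions conjectured there. In the first example, the population Hessian in the dependence assumption of [16] has an eigenvalue at most $e^{-c\sqrt d}$. In the second, for $\kappa>1$, some counts are at least a power of $p$ with high probability, so the bounded sample assumption fails for $n\le p$.

## 4 Future Works

We do not know whether the rate in Theorem 3.3 can be attained in time polynomial in $n$ and $p$. The value $17$ comes from our gates, and the smallest $w$ that permits a superpolynomial lower bound in $d$ remains to be found. We have not optimized the dependence on $\beta$. Lastly, Theorem 3.5 treats fixed $d$, and it would be interesting to see how the two obstacles interact when $d$ grows.

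## References

[1] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. B*, 1974.

[2] C. Daskalakis, V. Kandiros and R. Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164, 2025.

[3] I. Daubechies, R. DeVore, C. S. Güntürk and V. Vaishampayan. A/D conversion with imperfect quantizers. *IEEE Trans. Inform. Theory*, 2006.

[4] C. Deng, I. Lee and B. Aragam. Nonasymptotic causal structure learning in generalized linear DAGs with continuous optimization. arXiv:2611.11667, 2026.

[5] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[6] J. Esary, F. Proschan and D. Walkup. Association of random variables, with applications. *Ann. Math. Statist.*, 1967.

[7] M. Gao, W. M. Tai and B. Aragam. Optimal estimation of Gaussian DAG models. *AISTATS*, 2022.

[8] F. Gerhard, M. Deger and W. Truccolo. On the stability and dynamics of stochastic spiking neuron models: nonlinear Hawkes process and point process GLMs. *PLoS Comput. Biol.*, 2017.

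[9] A. Ghoshal and J. Honorio. Information-theoretic limits of Bayesian network structure learning. *AISTATS*, 2017.

[10] O. Gurel-Gurevich, Y. Peres and O. Zeitouni. Localization for controlled random walks and martingales. *Electron. Commun. Probab.*, 2014.

[11] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.

[12] E. Hall, G. Raskutti and R. Willett. Inference of high-dimensional autoregressive generalized linear models. arXiv:1605.02693, 2016.

[13] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[14] T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.

[15] M. Nakamura and V. Pérez-Abreu. Use of an empirical probability generating function for testing a Poisson model. *Canad. J. Statist.*, 1993.

[16] G. Park and S. Park. High-dimensional Poisson structural equation model learning via $\ell_1$-regularized regression. *J. Mach. Learn. Res.*, 2019. arXiv:1810.02501.

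[17] G. Park and G. Raskutti. Learning large-scale Poisson DAG models based on overdispersion scoring. *NIPS*, 2015.

[18] G. Park and G. Raskutti. Learning quadratic variance function (QVF) DAG models via overdispersion scoring (ODS). *J. Mach. Learn. Res.*, 2018.

[19] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

[20] E. Yang, P. Ravikumar, G. Allen and Z. Liu. Graphical models via univariate exponential family distributions. *J. Mach. Learn. Res.*, 2015.

## Appendix A. Proof for Proposition 2.1, and a Reduction

*Proof.* Given $X_{\mathrm{Nd}(j)}$, the variable $X_j$ is $\mathrm{Poi}(e^{\eta_j})$. Hence $\mathbf 1\{X_j=0\}$ has conditional mean $h(\eta_j)^2$, and $2^{-X_j}$ has conditional mean $h(\eta_j)$. Since $\ell(X)$ is a function of $X_{\mathrm{Nd}(j)}$, the conditional mean of $F_{j,\ell}$ is $(h(\eta_j)-h(\ell))^2$. ∎

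Call $(j,\ell)$ a *wrong pair* if $\ell\in\mathcal L$, $\mathrm{supp}(\ell)\subset\mathrm{Nd}(j)$ and $\mathrm{supp}(\ell)\ne\mathrm{Pa}(j)$. All our upper bounds use the following lemma. The lemmas are proved in Appendix F.

**Lemma A.1.** *Let $\Delta\in(0,1]$, and suppose that $\mathbb EF_{j,\ell}\ge\Delta$ for every wrong pair. Then Algorithm 1 recovers $G$ with probability at least $3/4$ whenever $n\ge Cd\Delta^{-2}\log(p/\Delta)$, where $C$ is an absolute constant.*

For a wrong pair, write $v=\ell-\eta_j$. Any $k$ in the symmetric difference of $\mathrm{supp}(\ell)$ and $\mathrm{Pa}(j)$ has $|v_k|\ge\beta$. The function $h$ is decreasing, and its derivative is bounded away from zero on compact intervals. Hence, for each $B>0$, Proposition 2.1 gives a constant $c_B>0$ with

$$\mathbb EF_{j,\ell}\ge c_B\,t^2\,\mathbb P\big(|v(X)|\ge t,\ |\eta_j(X)|\le B\big)\qquad(0<t\le1).\tag{1}$$

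## Appendix B. Proof for Theorem 3.3: Lower Bound

*Proof.* Let $d$ be large, and set

$$K=\lfloor\sqrt{d/2}\rfloor,\qquad m=K^2,\qquad v_k=(1+1/K)^{-(k-1)},\qquad Z_l=\sum_{k=1}^lv_k\big(X_k-\tfrac15\big).$$

**Lemma B.1.** *There is a Poisson SEM on $d^{O(1)}$ nodes with zero intercepts, indegree at most $d$, total incoming weight at most $17$ in magnitude, and all edge weights at most $-1/d$. It contains nodes $X_1,\dots,X_m$ such that, for each $l\le m$ and whenever $X_1,\dots,X_{l-1}\le K$,*

$$\mathbb E[X_l\mid X_1,\dots,X_{l-1}]\ \begin{cases}\le1/20&\text{if }Z_{l-1}>0,\\ \ge2/5&\text{if }Z_{l-1}\le0.\end{cases}$$

**Lemma B.2.** *In this model, $\mathbb EZ_m^2\le e^{-c\sqrt d}$ for an absolute constant $c>0$.*

Take two disjoint copies of the model, and mark the second with primes. If $C_0$ is large, then $N\ge p/2$ nodes remain, which we call targets. Under $P_0$, every target has the predictor

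$$\eta=-\frac2d\Big(\sum_{k=2}^mX_k+\sum_{k=1}^mX_k'\Big).$$

Under $P_i$, for $1\le i\le N$, target $i$ instead has the predictor

$$\tilde\eta=\eta-\frac1d\sum_{k=1}^mv_k(X_k-X_k')=\eta-\frac{Z_m-Z_m'}d .$$

Since $v_1=1$ and $0<v_k\le1$, every target has at most $2m\le d$ parents, with weights in $[-3/d,-1/d]$. Hence each $P_i$ belongs to $\mathcal M(p,d,\beta,0)$. The graphs share an ordering. They are distinct, because only $P_i$ has an edge from $X_1$ to target $i$.

Both $\eta$ and $\tilde\eta$ are non-positive, so Taylor's theorem gives

$$\mathrm{KL}(P_i\|P_0)=\mathbb E\big[e^\eta-e^{\tilde\eta}-e^{\tilde\eta}(\eta-\tilde\eta)\big]\le\frac{\mathbb E(Z_m-Z'_m)^2}{2d^2}\le\frac12e^{-c\sqrt d}.$$

For a uniformly random $i$, the mutual information between $i$ and the sample is at most $n\max_i\mathrm{KL}(P_i\|P_0)$. By Fano's inequality, an error probability of at most $1/4$ requires

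$$\tfrac n2e^{-c\sqrt d}\ge\tfrac34\log N-\log2\ge\tfrac12\log p.\qquad∎$$

The vector $(v_1,\dots,v_m,-v_1,\dots,-v_m)$ has squared norm at least $2$. The population Hessian of target $i$ under $P_i$ has quadratic form $\mathbb E[e^{\tilde\eta}(Z_m-Z_m')^2]\le2e^{-c\sqrt d}$ on this vector. This proves the eigenvalue claim in Section 3.2.3.

## Appendix C. Proof for Theorem 3.3: Upper Bound, and for Proposition 3.4

Let $P\in\mathcal M(p,d,\beta,0)$, $\lambda=e^a$ and $M=a+w\lambda$. Every rate is at most $\lambda$.

Both proofs use a change of measure. Fix an ordering and a set $A$ of nodes. Let $Q$ generate the nodes as $P$ does, except that each node of $A$ is set to $0$ or $1$ as a function of earlier nodes. Under $Q$, every node has mean at most $\lambda$, and hence $\mathbb E_Q|\eta_k|\le M$ for every $k$. The chain rule gives

$$\mathrm{KL}(Q\|P)=\sum_{k\in A}\mathbb E_Q[e^{\eta_k}-X_k\eta_k]\le|A|(\lambda+M).$$

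For any event $\Omega$, data processing gives $\mathrm{KL}(Q\|P)\ge Q(\Omega)\log(1/P(\Omega))-\log2$. Therefore

$$Q(\Omega)\ge\tfrac12\quad\Longrightarrow\quad P(\Omega)\ge\tfrac14e^{-2|A|(\lambda+M)}.\tag{2}$$

*Proof of the upper bound in Theorem 3.3.* Fix a wrong pair, and let $v=\ell-\eta_j$ and $r=\lceil\sqrt{2d}\rceil$. Along the ordering, split $\mathrm{supp}(v)$ into consecutive, possibly empty blocks $A_1,\dots,A_r$ of at most $r$ nodes each. Let $R_i$ be the sum of $|v_k|$ over $A_i\cup\dots\cup A_r$. Then $R_1\ge\beta$ and $R_{r+1}=0$.

Take the first $i$ with $R_{i+1}\le R_i/(32\lambda)$. It satisfies $R_i\ge\beta(32\lambda)^{-r}$. Write

$$v(X)=U_-+U_0+U_+,$$

where $U_-$ contains the constant term and the earlier blocks, $U_0$ contains $A_i$, and $U_+$ contains the later blocks.

On $A_i$, consider the two patterns $x_k=\mathbf 1\{v_k>0\}$ and $x_k=\mathbf 1\{v_k<0\}$. Their values of $U_0$ differ by $R_i-R_{i+1}\ge R_i/2$. Hence, for each value of $U_-$, one of them gives $|U_-+U_0|\ge R_i/4$. Let $Q$ impose this pattern on $A=A_i$. This is allowed because $U_-$ is determined before the first node of $A_i$.

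We have $\mathbb E_Q|U_+|\le\lambda R_{i+1}\le R_i/32$. By Markov's inequality, each of the events $|U_+|>R_i/8$ and $|\eta_j|>4M$ has $Q$-probability at most $1/4$. Thus (2) gives

$$P\big(|v(X)|\ge R_i/8,\ |\eta_j|\le4M\big)\ge\tfrac14e^{-2r(\lambda+M)}.$$

Applying (1) with $t=\beta(32\lambda)^{-r}/8$ yields $\mathbb EF_{j,\ell}\ge\beta^2e^{-C'\sqrt d}$, where $C'=C'(a,w)$. Lemma A.1 completes the proof. ∎

*Proof of Proposition 3.4.* Fix a wrong pair and a node $k$ with $|v_k|\ge\beta$. Let $Q$ set $X_k=0$, and let

$$\Omega=\Big\{x:\ x_k=0,\ \ |\eta_j(x)|+|\eta_k(x)|+\sum_l|\theta_{lk}|x_l\le6M\Big\}.$$

Each of the three terms has $Q$-mean at most $M$, the last one by the bound on outgoing weights. Hence $Q(\Omega)\ge1/2$, and (2) bounds $P(\Omega)$ below by a constant.

For $x\in\Omega$, let $x^+$ be obtained by changing $x_k$ to $1$. Since all weights are non-positive,

$$\frac{P(x^+)}{P(x)}=\exp\Big(\eta_k(x)+\sum_l\theta_{lk}x_l+\sum_l\big(e^{\eta_l(x)}-e^{\eta_l(x^+)}\big)\Big)\ge e^{-6M}.$$

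Both points have $|\eta_j|\le6M+w$, and at least one has $|v|\ge\beta/2$. The pairs $\{x,x^+\}$ are disjoint, so (1) gives $\mathbb EF_{j,\ell}\ge c(a,w)\beta^2$. Now apply Lemma A.1. ∎

## Appendix D. Proof for Theorem 3.5: Lower Bound

*Proof.* Write $L=\log(1/b)$ and $I=I_d(b)$. Throughout, $b$ is sufficiently small in terms of $d$ and $\epsilon$.

Let $N=\lfloor(p-1)/d\rfloor$. On the first $Nd$ nodes, take the window graph $\mathrm{Pa}(t)=\{t-d,\dots,t-1\}\cap V$ with all weights equal to $b$. All intercepts are zero. Split these nodes into $N$ consecutive blocks of size $d$. Let $W_g$ be the smallest count in block $g$, with $W_0=0$. Set

$$x=\Big\lceil\frac{(1+\epsilon/2)L}{db}\Big\rceil .$$

**Step (1): Starting a runaway.** Let $0\le i<d$. If the first $i$ nodes of a block are at least $x$, the next node has rate at least $\mu_i=b^{-i/d}$. Since $\mu_i\le x$ and $x!\le x^x$, that node is at least $x$ with probability at least $(\mu_i/(ex))^x$. Hence, given any past, $W_{g+1}\ge x$ with probability at least $q$, where

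$$\log\frac1q=x\Big(d(1+\log x)-\frac{d-1}2L\Big)=\big(1+\tfrac\epsilon2+o(1)\big)I\qquad(b\to0).$$

Here we used $\log x=(1+o(1))L$.

**Step (2): Sustaining it.** The function $e^{dby}/y$ increases for $y\ge x$, and $e^{dbx}\ge b^{-1-\epsilon/2}\ge4x$. So a node whose $d$ parents are all at least $y\ge x$ has rate at least $4y$. By the Chernoff bound, it falls below $2y$ with probability at most $e^{-y/2}$. Hence, given any past with $W_g=y\ge x$, the probability that $W_{g+1}<2y$ is at most $de^{-y/2}$.

**Step (3): A supermartingale.** Let $\varphi(y)=1$ for $y<x$, and $\varphi(y)=e^{-by}$ for $y\ge x$. Note that $\varphi(x)\le b^{1/d}\le1/(2d+2)$.

If $W_g<x$, Step (1) bounds the conditional mean of $\varphi(W_{g+1})$ by $1-q/2$. If $W_g=y\ge x$, Step (2) and $b\le1/4$ bound it by

$$e^{-2by}+de^{-y/2}\le(d+1)\varphi(y)^2\le\varphi(y)/2.$$

Thus every node $t$ in block $g$ satisfies

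$$\mathbb Ee^{-bX_t}\le\mathbb E\varphi(W_g)\le(1-q/2)^g.\tag{3}$$

**Step (4): Two models.** Give node $p$ a single parent, with weight $-b$. Under $P$ the parent lies in block $N$, and under $P'$ it lies in block $N-1$. Any remaining nodes are isolated. Both models belong to $\mathcal M(p,d,\beta,b)$, and they share an ordering and the law of $X_1,\dots,X_{p-1}$. By (3) and $N-1\ge p/(2d)$,

$$\mathrm{TV}(P,P')\le P(X_p\ne0)+P'(X_p\ne0)\le2e^{-qp/(4d)}.$$

An estimator with error at most $1/4$ under both models requires $n\,\mathrm{TV}(P,P')\ge1/2$. Hence $n\ge\frac14e^{qp/(4d)}$. Finally, $q/(4d)\ge e^{-(1+\epsilon)I}$ for small $b$. ∎

## Appendix E. Proof for Theorem 3.5: Upper Bound

*Proof.* Keep the notation $L$ and $I$, and set $\delta=\epsilon/7$ and $\Lambda=e^{a+1}$. Define

$$\Phi(\mu,t)=\max\{y\in\mathbb Z_{\ge0}:\ \mathbb P(\mathrm{Poi}(\mu)\ge y)\ge e^{-t}\}.$$

This function is non-decreasing in both arguments. If $T$ is standard exponential, then $\Phi(\mu,T)\sim\mathrm{Poi}(\mu)$.

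Given a DAG and independent standard exponentials $T_k$, define the *capped process* along an ordering by

$$s_k=\sum_{l\in\mathrm{Pa}(k)}u_l,\qquad\nu_k=\Lambda e^{L\min\{s_k,1-\delta\}},\qquad Y_k=\Phi(\nu_k,T_k),\qquad u_k=\frac{bY_k}L .$$

All these quantities are non-decreasing functions of the $T_l$. The first lemma below is a deterministic bound on the cost of reaching the cap. The second turns it into a probability bound.

**Lemma E.1.** *In a DAG of indegree at most $d$, let $u_k\ge0$ be arbitrary masses, and let $s_k=\sum_{l\in\mathrm{Pa}(k)}u_l$. If some set of at most $d$ nodes has total mass at least $r>0$, then*

$$\sum_ku_k(r-s_k)_+\ge\frac{d+1}{2d}\,r^2 .$$

**Lemma E.2.** *For $b\le b_0(a,d,\delta)$, every node $j$ of the capped process on any DAG of indegree at most $d$ satisfies*

$$\mathbb P(Y_j=0)\ge e^{-2\Lambda}\qquad\text{and}\qquad\mathbb P(s_j>1-\delta)\le\bar q:=e^{-(1-6\delta)I}.$$

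Fix a model in $\mathcal M(p,d,\beta,b)$, a wrong pair $(j,\ell)$, and a node $k$ with $|v_k|\ge\beta$. Choose $z\in\{0,1\}$ with $|v_0+v_kz|\ge\beta/2$. Let

$$A=\big(\mathrm{supp}(\ell)\cup\mathrm{Pa}(j)\cup\mathrm{Pa}(k)\big)\setminus\{k\},\qquad |A|\le3d.$$

Generate the model by $X_l=\Phi(e^{\eta_l(X)},T_l)$. With the same exponentials, run the capped process on $G$ with node $k$ deleted. Define

$$\Omega_1=\{s_l\le1-\delta\ \text{for all }l\ne k\}\cap\{Y_l=0\ \text{for all }l\in A\},\qquad\Omega_2=\{\Phi(e^{\theta_k},T_k)=z\}.$$

Decreasing events of independent variables are positively correlated (Harris's inequality; see [6]). For $\bar q\le1/2$, Lemma E.2 therefore gives

$$\mathbb P(\Omega_1)\ge(1-\bar q)^pe^{-6d\Lambda}\ge e^{-2p\bar q-6d\Lambda}.$$

The event $\Omega_2$ is independent of $\Omega_1$, and its probability is bounded below in terms of $a$.

On $\Omega_1\cap\Omega_2$, induction along an ordering shows that $X_k=z$ and $X_l\le Y_l$ for all $l\ne k$. Indeed, at a node $l\ne k$, the induction hypothesis gives

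$$\eta_l(X)\le a+b+b\sum_{i\in\mathrm{Pa}(l)\setminus\{k\}}Y_i\le\log\nu_l,$$

because $b\le1$ and the cap is not exceeded. At node $k$, all parents lie in $A$ and so vanish. Its rate is then $e^{\theta_k}$, and $X_k=z$.

On this event, $X_A=0$ and $X_k=z$, so $|v(X)|\ge\beta/2$ and $|\eta_j(X)|\le a+w$. By (1),

$$\mathbb EF_{j,\ell}\ge c(a,w,d)\,\beta^2e^{-2p\bar q}.$$

Lemma A.1 gives $n^*\le C\beta^{-4}\log(p/\beta)\,e^{6p\bar q}$. Finally, $6\bar q\le e^{-(1-\epsilon)I}$ for small $b$. ∎

## Appendix F. Proof for Lemmas

### F.1 Proof for Lemma A.1

*Proof.* Let $\mathcal C$ be the family of sets $\{x:x_j\le s,\ \ell(x)\le t\}$, where $s,t\in[-\infty,\infty]$ and $|\mathrm{supp}(\ell)|\le d$. Up to the coefficients $1,-2,1$, each term of $F_{j,\ell}$ has the form $\phi(x_j)\psi(\ell(x))$, with $\phi$ and $\psi$ non-increasing and $[0,1]$-valued. Such a product is an average of indicators of sets in $\mathcal C$, because

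$$\phi\psi=\int_0^1\!\!\int_0^1\mathbf 1\{\phi\ge r,\ \psi\ge r'\}\,dr\,dr'.$$

Writing $P_n$ for the empirical law, we obtain

$$\sup_{j,\ell}\big|\widehat{\mathcal S}(j,\ell)-\mathbb EF_{j,\ell}\big|\le4\sup_{B\in\mathcal C}|P_n(B)-P(B)|.$$

Halfspaces in $\mathbb R^d$ have VC dimension $d+1$. By Sauer's lemma, $\mathcal C$ picks out at most $p^{d+1}(n+1)^{d+2}$ subsets of any $n$ points. The Vapnik–Chervonenkis inequality [5, Theorem 12.5] then gives

$$\mathbb P\Big(\sup_{B\in\mathcal C}|P_n(B)-P(B)|>t\Big)\le8p^{d+1}(n+1)^{d+2}e^{-nt^2/32}.$$

Take $t=\Delta/9$. For the stated $n$, with probability at least $3/4$, every score is within $4\Delta/9$ of its mean.

On this event, suppose that $S$ contains the parents of all its members, as it does initially. Then $S\subset\mathrm{Nd}(j)$ for every $j\notin S$. Some $j\notin S$ has all its parents in $S$, and the candidate $(j,\eta_j)$ has score at most $4\Delta/9$. Every wrong pair has score at least $5\Delta/9$. Hence the chosen pair has $\mathrm{supp}(\ell)=\mathrm{Pa}(j)$, and the property of $S$ is preserved. ∎

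### F.2 Proof for Lemma B.1

*Proof.* Let $\gamma=5\log5$, $f(x)=e^{-\gamma x}=5^{-5x}$ and $\zeta=10^{-4}$. All intercepts are zero and all weights are negative, so every rate is at most $1$.

**Step (1): Registers.** A *register* is an $m\times m$ array of nodes whose parents are earlier nodes outside the array. Nodes in the same column have the same predictor. The *level* $x\in[0,1]$ of the register is the average of its $m$ column rates. Given the earlier nodes, the row sums are independent $\mathrm{Poi}(mx)$ variables.

Let $y_1,\dots,y_m$ be the row averages, and let $\bar y$ be their mean. Call the register *accurate* if

$$\max_i|y_i-x|\le\zeta K^{-1/2}\qquad\text{and}\qquad|\bar y-x|\le\zeta K^{-1}.$$

Bernstein's inequality states that $\mathbb P(|\mathrm{Poi}(\mu)-\mu|>t)\le2e^{-t^2/(2\mu+2t)}$. Apply it to each row sum and to the total. Since $m=K^2$, a register is inaccurate with conditional probability at most $2(m+1)e^{-\zeta^2K/4}$. In Steps (2) and (3), we assume that all registers are accurate.

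**Step (2): Gates.** A *gate* is a register with one or two earlier registers as inputs. The parents of its column $i$ are the nodes in row $i$ of each input, all with weight $-\gamma/m$. The indegree is at most $2m\le d$, and the total incoming weight has magnitude at most $2\gamma<17$.

Column $i$ has rate $f(y_i+y_i')$, where primes refer to the second input and primed terms are zero if it is absent. On $[0,\infty)$, we have $|f'|\le\gamma$ and $|f''|\le\gamma^2$. By Taylor's theorem, the level of the gate differs from $f(x+x')$ by at most

$$\frac{2\gamma\zeta+2\gamma^2\zeta^2}K\le\frac{0.002}K.\tag{4}$$

Call a level *low* if it is at most $1/20$, and *high* if it is at least $2/5$. We have $f(1/10)>0.44$ and $f(2/5)=0.04$. So a gate is high if all its inputs are low, and low if some input is high. Reading high as true, gates compute NOT and NOR.

**Step (3): Reading a count.** Let $X$ be a node and $t\in\{1,\dots,K\}$. Create a register whose nodes have the single parent $X$, with weight $-(\log5)/(t-\frac12)$. Its level is $f(X/(5t-\frac52))$.

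The function $f$ is convex and fixes $1/5$. Its chord over $[1/5,2/5]$ and its tangent at $1/5$ give

$$f(\tfrac15+u)\le\tfrac15-0.8u,\qquad f(\tfrac15-u)\ge\tfrac15+1.6u\qquad(0\le u\le\tfrac15).$$

Take $u=1/(10K)$. The level is at most $\frac15-\frac{0.08}K$ if $X\ge t$, and at least $\frac15+\frac{0.16}K$ if $X<t$.

Now apply a chain of one-input gates. For $0.04/K\le u\le1/5$, the error in (4) is at most $0.05u$. Hence a gate sends

- a level of at least $\frac15+u$ to a level of at most $\frac15-0.75u$, and
- a level of at most $\frac15-u$ to a level of at least $\frac15+1.5u$.

Each gate switches the side of $1/5$, and two gates multiply the guaranteed margin by $9/8$, until a high level appears. From then on, the levels alternate between low and high. After a fixed even number $O(\log K)$ of gates, the level is therefore high if $X<t$ and low if $X\ge t$.

**Step (4): Hubs.** Let $X_1$ have no parents, so that its mean is $1$. For $l\ge2$, use new registers to read the bits $\mathbf 1\{X_k<t\}$ for all $k<l$ and $t\le K$. These bits determine whether

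$$\sum_{k<l}v_k\big(\min\{X_k,K\}-\tfrac15\big)>0.\tag{5}$$

After clearing denominators, this is a sign test for a sum of polynomially many integers with $O(m\log K)$ digits. It therefore has a NOT/NOR circuit of size $K^{O(1)}$, which we build from new gates. Let the parents of $X_l$ be the first row of the output register, with weights $-\gamma/m$.

Suppose that all registers built for $X_l$ are accurate. If (5) holds, the rate of $X_l$ is at most $f(0.4-\zeta)<0.041$. Otherwise, it is at least $f(0.05+\zeta)>0.6$. Given $X_1,\dots,X_{l-1}$, some register is inaccurate with probability at most $K^{O(1)}e^{-\zeta^2K/4}$, which is below $0.005$ for large $d$. Since the rate always lies in $[0,1]$, the stated bounds on the conditional mean follow.

The construction has $K^{O(1)}$ nodes. Every weight has magnitude at least $\min\{\gamma/m,1/K\}\ge1/d$. ∎

### F.3 Proof for Lemma B.2

*Proof.* We use an exponential drift argument as in [11]. Let $D_0=0$ and $D_l=Z_l/v_l$. Then

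$$\xi_l:=D_l-D_{l-1}=D_{l-1}/K+X_l-\tfrac15 .$$

Let $\tau$ be the first $l$ with $|D_l|>K/10$. Condition on $X_1,\dots,X_{l-1}$, on the event $\tau\ge l$, and write $\mathbb E'$ for the conditional mean. The recursion gives $X_k\le(2K+3)/10\le K$ for all $k<l$, so Lemma B.1 applies.

Let $\sigma=1$ if $D_{l-1}>0$, and $\sigma=-1$ otherwise. Since $|D_{l-1}|/K\le1/10$, Lemma B.1 gives $\mathbb E'[\sigma\xi_l]\le-1/20$. Also, $|\xi_l|\le X_l+1$, and $X_l$ is conditionally a mixture of Poisson laws with rates at most $1$. Hence $\mathbb E'[(1+\xi_l^2)e^{|\xi_l|}]\le C_1$ for an absolute constant $C_1\ge1$. With $\alpha=1/(20C_1)$, we get

$$\mathbb E'e^{\alpha\sigma\xi_l}\le1-\alpha/20+C_1\alpha^2=1.$$

Since $\sigma D_l=|D_{l-1}|+\sigma\xi_l$,

$$e^{\alpha|D_l|}\le e^{\alpha\sigma D_l}+e^{-\alpha\sigma D_l}\le e^{\alpha|D_{l-1}|}e^{\alpha\sigma\xi_l}+e^{|\xi_l|}.$$

Thus $\mathbb E'e^{\alpha|D_l|}\le e^{\alpha|D_{l-1}|}+C_1$. Summing over $l$ gives $\mathbb Ee^{\alpha|D_{m\wedge\tau}|}\le1+C_1m$, and hence

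$$\mathbb P(\tau\le m)\le(1+C_1m)e^{-\alpha K/10}.$$

On the event $\tau>m$, we have $|Z_m|\le v_mK/10\le K2^{-K}$. Minkowski's inequality gives $\mathbb EZ_m^4=O(m^4)$. By the Cauchy–Schwarz inequality,

$$\mathbb EZ_m^2\le K^24^{-K}+O(m^2)\,\mathbb P(\tau\le m)^{1/2}\le e^{-c\sqrt d}$$

for large $d$. ∎

### F.4 Proof for Lemma E.1

*Proof.* By scaling, take $r=1$. Append a last node of mass $1/d$ whose parents are the given set. The sum does not change, and the total mass is now at least $\sigma=(d+1)/d$.

Keep the masses along an ordering until their total first reaches $\sigma$. Lower the last kept mass so that the total equals $\sigma$, and set all later masses to zero. Every node with positive remaining mass keeps its value of $s_k$, so the sum does not increase. The new sum is at least

$$\sum_ku_k(1-s_k)=\sigma-\sum_{l\to k}u_lu_k .$$

The Motzkin–Straus theorem [14] states that, in a graph whose cliques have at most $\omega$ nodes, non-negative masses of total $\sigma$ satisfy

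$$\sum_{\text{edges }\{l,k\}}u_lu_k\le\frac12\Big(1-\frac1\omega\Big)\sigma^2 .$$

In our DAG, the last node of a clique has all the others as parents, so we may take $\omega=d+1$. The right side then equals $\sigma/2$. Hence the sum is at least $\sigma/2=(d+1)/(2d)$. ∎

### F.5 Proof for Lemma E.2

*Proof.* For $t,t_0\ge0$, we have $e^{\min\{t,t_0\}}\le1+te^{t_0}$. Hence

$$\mathbb EY_k=\mathbb E\nu_k\le\Lambda\Big(1+b^\delta\sum_{l\in\mathrm{Pa}(k)}\mathbb EY_l\Big).$$

If $2\Lambda db^\delta\le1$, induction gives $\mathbb E\nu_k\le2\Lambda$ for all $k$. Jensen's inequality then gives $\mathbb P(Y_j=0)=\mathbb Ee^{-\nu_j}\ge e^{-2\Lambda}$.

For the second claim, let $J=L^2/b$, so that $I=\frac{d+1}{2d}J\le J$. Call a node $k$ *large* if $u_k>\delta/d$. For small $b$, a large node has $Y_k\ge e\Lambda/b$. The definition of $\Phi$ and the bound $\mathbb P(\mathrm{Poi}(\mu)\ge y)\le(e\mu/y)^y$ give $e^{-T_k}\le(b\nu_k/\Lambda)^{Y_k}$. Thus every large node satisfies

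$$T_k\ge J\,u_k\max\{1-s_k,\delta\}\ge J\delta^2/d.\tag{6}$$

Let $R=\lceil d/\delta^2\rceil$, and let $B$ be the set of ancestors of $j$ at directed distance at most $R$. This set is deterministic, and $|B|\le Rd^R$. We claim that

$$s_j>1-\delta\quad\Longrightarrow\quad\sum_{k\in B}T_k\ge(1-2\delta)^2I.\tag{7}$$

Let $H$ be the set of nodes $k\ne j$ with a directed path to $j$ on which every node other than $j$ is large.

If $H\not\subset B$, one such path has more than $R$ edges. Its last $R$ nodes before $j$ are large and lie in $B$. By (6), their variables $T_k$ sum to at least $J\ge I$.

Now suppose that $H\subset B$. For $k\in H\cup\{j\}$, every large parent of $k$ lies in $H$. Hence

$$s_k^H:=\sum_{l\in\mathrm{Pa}(k)\cap H}u_l\ge s_k-\delta.$$

Put $r=1-2\delta$. Then $\mathrm{Pa}(j)\cap H$ has mass at least $r$, and $1-s_k\ge r-s_k^H$ for $k\in H$. By (6) and Lemma E.1, applied to the DAG induced on $H$,

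$$\sum_{k\in H}T_k\ge J\sum_{k\in H}u_k(r-s_k^H)_+\ge r^2I .$$

This proves (7).

Finally, $\mathbb Ee^{(1-\delta)T_k}=1/\delta$. Markov's inequality and (7) give

$$\mathbb P(s_j>1-\delta)\le\delta^{-|B|}e^{-(1-\delta)(1-2\delta)^2I}\le\delta^{-Rd^R}e^{-(1-5\delta)I}.$$

Since $I\to\infty$ as $b\to0$, the right side is at most $e^{-(1-6\delta)I}$ for small $b$. ∎
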